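\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\ketbra}[2]{| #1 \rangle\!\langle #2 |}
\newcommand{\ket}[1]{| #1 \rangle}

\title{Optimal quantum tensor product expanders from unitary designs of low order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how high the order of a unitary design must be for independent samples from it to form an optimal tensor product expander. We prove that, if $U_1,\ldots,U_d$ are drawn from any $(k+1)$-design on $U(n)$, with $d\gg(k\log n)^2$ and $k\ll n/\sqrt{\log n}$, then with high probability the channel with Kraus operators $U_s^{\otimes k}/\sqrt d$ has all its non-trivial singular values below $(2+o(1))/\sqrt d$. Lancien obtained this conclusion for $2k$-designs, with $k$ fixed, and asked whether order $2k$ is needed. Our result extends to designs with small enough relative error. The order $k+1$ cannot be lowered to $k$ for $k\leq3$, nor to $k-1$ for any fixed $k\geq2$ once $d\gg n^{2k-2}$. On $N$ qubits, we show in addition that order $4$ is enough, independently of $k$, if the design is invariant under left multiplication by the Clifford group and $(kN)^2\ll d\ll2^{N-k^2}$.
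\end{abstract}

\maketitle

\section{Preliminary notions and tools}

\subsection{Short reminder on quantum channels and their singular values} \hfill\vspace{0.1cm}

We write $\|\cdot\|_\infty$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $a\ll b$ means that $a/b\to0$. Quantum channels are the completely positive (CP) maps on $\mathcal M_D(\C)$ that preserve the trace. Listing the entries of a matrix $Y$ gives a vector $\ket Y\in\C^D\otimes\C^D$. Under this isometry, the channel $\Phi:Y\mapsto\sum_sK_sYK_s^*$, with Kraus operators $K_s$, becomes the matrix $M_\Phi=\sum_sK_s\otimes\overline K_s$. Norms and singular values of maps on $\mathcal M_D(\C)$ always refer to this matrix. A channel which is unital, i.e.~fixes the identity, satisfies $\|\Phi\|_\infty=1$ \cite[Theorem 4.27]{Watrous}.

\subsection{Designs, approximate designs and tensor product expanders} \hfill\vspace{0.1cm}

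Set $R_k(U):=U^{\otimes k}\otimes\overline U^{\otimes k}$, the matrix of the conjugation by $U^{\otimes k}$. To a probability measure $\mu$ on $U(n)$ we attach a unital channel and its matrix,
\[ \Pi^{(k)}_\mu:Y\mapsto\E_{U\sim\mu}\left(U^{\otimes k}YU^{*\otimes k}\right),\qquad P^{(k)}_\mu:=\E_{U\sim\mu}R_k(U). \]
We drop the index $\mu$ for the Haar measure. By Schur--Weyl duality, $P^{(k)}$ is the orthogonal projector onto the span of the operators that permute the $k$ tensor factors. Its range is fixed by every $R_k(U)$. The largest non-trivial singular value of $\Pi_\mu^{(k)}$ is thus
\[ \lambda_k(\mu):=\big\|P_\mu^{(k)}-P^{(k)}\big\|_\infty . \]

\begin{definition}[Exact and approximate designs]
The measure $\mu$ is a $t$-design if $\lambda_t(\mu)=0$. For $0\leq\varepsilon\leq1$, it is an $\varepsilon$-approximate $t$-design (in relative error \cite{BHH}) if both $\Pi_\mu^{(t)}-(1-\varepsilon)\Pi^{(t)}$ and $(1+\varepsilon)\Pi^{(t)}-\Pi_\mu^{(t)}$ are CP.
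\end{definition}

Both properties pass from $t$ to smaller orders, as one sees by appending a state and tracing it out.

\begin{definition}[Tensor product expander \cite{HH}]
A measure $\nu$ supported on at most $d$ unitaries is a $(d,\lambda)$ $k$-copy tensor product expander if $\lambda_k(\nu)\leq\lambda$.
\end{definition}

We take for $\nu$ the empirical measure of independent samples $U_1,\ldots,U_d$ from $\mu$. Its channel is
\begin{equation}\label{eq:Phi}
\Phi:Y\in\mathcal M_{n^k}(\C)\mapsto\frac1d\sum_{s=1}^dU_s^{\otimes k}YU_s^{*\otimes k}\in\mathcal M_{n^k}(\C).
\end{equation}
Following \cite{Lancien}, we call $\Phi$ an \emph{optimal} $k$-copy tensor product expander if, as $n,d\to\infty$,
\begin{equation}\label{eq:optimal}
\big\|\Phi-\Pi^{(k)}\big\|_\infty\leq\frac{2+o(1)}{\sqrt d}.
\end{equation}
The name comes from the Alon--Boppana argument (see \cite{Hastings,Lancien}). All terms in the expansion of $\tr(M_\Phi^*M_\Phi)^p$ are non-negative, and keeping the words that cancel freely gives
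\[ \big\|\Phi-\Pi^{(k)}\big\|_\infty^{2p}\geq\frac1{p+1}\binom{2p}p\frac{(d-1)^p}{d^{2p}}-\frac{k!}{n^{2k}}. \]
So no choice of unitaries beats the constant $2$ when $k\leq n$ and $\log d\ll k\log n$.

\subsection{Statement of the problem and main results} \hfill\vspace{0.1cm}

Our question is how many moments of the Haar measure $\mu$ has to reproduce for \eqref{eq:optimal} to hold with high probability.

For Haar samples and fixed $d$, expansion was established by Hastings \cite{Hastings} for $k=1$ and by Hastings and Harrow \cite{HH} for general $k$. The limit of the norm for fixed $k$ also follows from the strong convergence theorem of Bordenave and Collins \cite{BC}. For $k=1$, explicit Ramanujan quantum expanders are now available as well \cite{IJJS,Jain}. These results concern specific measures.

Two results apply to arbitrary designs. Lancien \cite{Lancien} proved \eqref{eq:optimal} for $2k$-designs, with $k$ fixed and $d\geq(\log n)^{4+\eta}$ for some $\eta>0$. Fukuda \cite{Fukuda} needs only a $k$-design and $d\geq Ck\log n$, but obtains the weaker bound $C\sqrt{k\log n/d}$. Lancien asked whether order $2k$ is necessary for optimality, or whether order $k$ could do. We show that order $2k$ is unnecessary for all $k\geq2$, and that order $k$ is not sufficient in general.

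Our main result, Corollary \ref{cor:main}, is that \emph{every $(k+1)$-design} gives an optimal expander with high probability, provided that
\[ d\gg(k\log n)^2\qquad\text{and}\qquad k\ll n/\sqrt{\log n}. \]
So one moment beyond those that fix the mean of $\Phi$ is enough. The dependence on $k$ is also polynomial, whereas the constants of \cite{Lancien} grow at least like $k^k$. The result holds for $\varepsilon$-approximate designs when $\varepsilon\ll1/\sqrt d$ and $\varepsilon\ll1/(k^3\log n)$. For fixed $k$ and $N^2\ll d\leq\mathrm{poly}(N)$, it follows that random $N$-qubit circuits of depth $O(\log N)$ give optimal expanders (Corollary \ref{cor:circuits}). The discussion of approximate designs in \cite[Section 4]{Lancien} requires depth $\mathrm{poly}(N)$ and loses a constant factor.

Our second result, Corollary \ref{cor:clifford}, removes the dependence of the order on $k$ under a symmetry assumption. On $N$ qubits, multiply each sample from an arbitrary \emph{$4$-design} by an independent uniform Clifford unitary. This gives with high probability an optimal $k$-copy expander whenever $(kN)^2\ll d\ll2^{N-k^2}$.

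Finally, for general designs and the above range of $d$, the order $k+1$ is within one of the best possible. For every fixed $k\geq2$, there are $(k-1)$-designs that fail once $d\gg n^{2k-2}$ (Theorem \ref{th:k-1}). For $k=1,2,3$, there are $k$-designs that fail with probability bounded away from $0$, however $d$ tends to infinity (Theorem \ref{th:k}). In these three cases the smallest sufficient order is therefore exactly $k+1$. We do not decide between $k$ and $k+1$ when $k\geq4$.

\subsection{Strategy of proof and main technical tool} \hfill\vspace{0.1cm}

For a bounded random matrix $Y$, define
\[ J(Y):=\E\ketbra YY,\qquad \upsilon(Y)^2:=\|J(Y)\|_\infty=\sup_{\|M\|_2\leq1}\E|\tr(MY)|^2 . \]
The last expression shows that $\upsilon$ satisfies the triangle inequality, that $\upsilon(\overline Y)=\upsilon(Y^*)=\upsilon(Y)$, and that $\upsilon(Y-\E Y)\leq\upsilon(Y)$. It also shows that multiplying $Y$ by a contraction independent of $Y$ cannot increase $\upsilon$. By duality, every square-integrable scalar random variable $f$ satisfies
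\begin{equation}\label{eq:dual}
\big\|\E(\overline fY)\big\|_2^2\leq\upsilon(Y)^2\,\E|f|^2 .
\end{equation}
Suppose that $g$ is Haar distributed on a compact group, and that the unitary representation $\pi$ contains each irreducible $\tau$ with multiplicity $m_\tau$. Schur orthogonality gives $\E|\tr(M\pi(g))|^2=\sum_\tau\|M_\tau\|_2^2/\dim\tau$, where $M_\tau$ is the sum of the $m_\tau$ corresponding diagonal blocks of $M$. Hence
\begin{equation}\label{eq:Schur}
\upsilon(\pi(g))^2\leq\max_\tau\frac{m_\tau}{\dim\tau}.
\end{equation}

As in \cite{Lancien}, we rely on the principle from \cite{BBvH,BvH} that a sum of independent matrices with small $\upsilon$ has the norm predicted by free probability. The difficulty is that $J(R_k(U))$ consists of moments of order $2k$, which our hypotheses do not determine. We therefore bound its norm without computing it. Roughly, in Section \ref{sec:main} we cut the $2k$ tensor factors into groups of sizes $k+1$ and $k-1$. The design property gains a factor $n^{-(k+1)}$ on the first group, and unitarity alone limits the loss on the second to $n^{k-1}$. This is done one irreducible component at a time, as for random Cayley graphs in \cite{BvH}.

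The concentration inequality that we need is the following. Its proof adapts to independent sums the creation and annihilation operator method developed for Gaussian matrices by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW}, who also announce Bernstein-type versions. The cross terms are estimated as in their Proposition 1.3. Bounds of a similar kind follow from Tropp's comparison theorem \cite{Tropp}. The passage from $(\log n)^4$ to $(\log n)^2$ should be credited to these methods. Our contribution is the control of $\upsilon$.

\begin{theorem}[Norm of an average of independent contractions]\label{th:tool}
Let $D\geq3$ and let $Y\in\mathcal M_D(\C)$ be a random matrix with $\|Y\|_\infty\leq1$. Suppose that $Y$ is block diagonal in a fixed orthogonal decomposition, and that each block $B$ satisfies $\upsilon(B)^2\leq\kappa$. Let $Y_1,\ldots,Y_d$ be independent copies of $Y$, and set
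\[ X=\frac1d\sum_{s=1}^d(Y_s-\E Y),\qquad \delta=\left(\Big(\frac1{\sqrt d}+\kappa\Big)\log D\right)^{1/2}. \]
If $\delta\leq1$, then $\|X\|_\infty\leq2e^{3\delta}/\sqrt d$ holds in expectation, and also with probability at least $1-1/D$.
\end{theorem}

\begin{proof}
Fix an integer $p\geq1$ and a block $B$, of size $b$. Put $Z_s=B_s-\E B$ and $S=\sum_sZ_s$. Then $\|Z_s\|_\infty\leq2$, $\E(Z_s^*Z_s)\leq I$, $\E(Z_sZ_s^*)\leq I$ and $\upsilon(Z_s)^2\leq\kappa$.

These matrices act by multiplication on the Hilbert space $\mathcal H$ of square-integrable $\C^b$-valued functions of $(Y_1,\ldots,Y_d)$. Let $E_s$ be integration over the variable $Y_s$, and $F_s=I-E_s$. They are commuting orthogonal projectors, and they commute with $Z_t$ for $t\neq s$. The space $\mathcal H$ is the orthogonal sum, over $T\subset\{1,\ldots,d\}$, of the ranges $\mathcal H_T$ of $\prod_{s\in T}F_s\prod_{s\notin T}E_s$. Let $\mathcal H_{\leq j}$ be the sum of those with $|T|\leq j$. Both $S$ and $S^*$ map $\mathcal H_{\leq j}$ into $\mathcal H_{\leq j+1}$. Since $E_sZ_sE_s=0$,
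\begin{equation}\label{eq:split}
S=\sum_sZ_sE_s+\Big(\sum_sZ_s^*E_s\Big)^*+\sum_sF_sZ_sF_s .
\end{equation}
The last sum preserves each $\mathcal H_T$, where only the terms $s\in T$ contribute. Its norm on $\mathcal H_{\leq p}$ is thus at most $2p$.

To bound the first sum, take a unit vector $\psi\in\mathcal H_{\leq p}$. We have $\|Z_sE_s\psi\|\leq1$. Moreover $Z_sE_s\psi$ lies in the range of $F_s$, so for $s\neq t$,
\[ \langle Z_sE_s\psi,Z_tE_t\psi\rangle=\langle Z_s\varphi,Z_t\chi\rangle,\qquad\text{where }\varphi=E_sF_t\psi,\ \chi=E_tF_s\psi . \]
As $\varphi$ does not depend on $Y_s$ and $\chi$ does not depend on $Y_t$, this inner product equals
\[ \E\sum_{i,j,l=1}^bE_s\big(\overline{(Z_s)_{ij}}\,\chi_l\big)\,E_t\big((Z_t)_{il}\,\overline{\varphi_j}\big). \]
By the Cauchy--Schwarz inequality and \eqref{eq:dual}, its modulus is at most $\kappa\|\chi\|\|\varphi\|\leq\kappa\|F_s\psi\|\|F_t\psi\|$. Since $\sum_s\|F_s\psi\|^2\leq p$, we get
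\[ \Big\|\sum_sZ_sE_s\psi\Big\|^2\leq d+\kappa\Big(\sum_s\|F_s\psi\|\Big)^2\leq d(1+\kappa p). \]
The same holds with $Z_s^*$ in place of $Z_s$. Setting $\eta=d^{-1/2}+\kappa$, we deduce from \eqref{eq:split} that the compression of $S$ to $\mathcal H_{\leq p}$ has norm at most $2\sqrt{d(1+\kappa p)}+2p\leq2\sqrt d\,e^{p\eta}$.

Now $\E\tr(S^*S)^p=\sum_{i=1}^b\|\cdots SS^*Se_i\|^2$, with $p$ alternating factors applied to the constant functions $e_i\in\mathcal H_{\leq0}$. All the vectors met along the way lie in $\mathcal H_{\leq p}$, so this is at most $b(2\sqrt d\,e^{p\eta})^{2p}$. Summing over the blocks,
\[ \E\|X\|_\infty^{2p}\leq D\big(2e^{p\eta}/\sqrt d\big)^{2p}. \]
By Jensen's and Markov's inequalities, $\|X\|_\infty\leq2D^{1/p}e^{p\eta}/\sqrt d$ in expectation and with probability at least $1-1/D$. Choosing $p=\lceil\sqrt{(\log D)/\eta}\,\rceil$ gives $(\log D)/p+p\eta\leq2\delta+\eta\leq3\delta$, because $\eta\leq\delta^2\leq\delta$.
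\end{proof}

\section{Optimal \texorpdfstring{$k$}{k}-copy tensor product expanders from unitary \texorpdfstring{$(k+1)$}{(k+1)}-designs}\label{sec:main}

Throughout this section, $1\leq k\leq n/2$, $\mu$ is an $\varepsilon$-approximate $(k+1)$-design on $U(n)$, and $U$ has law $\mu$. Exact designs correspond to $\varepsilon=0$.

\subsection{Main technical results} \hfill\vspace{0.1cm}

The first lemma lets us discard tensor factors about whose distribution we know nothing.

\begin{lemma}\label{lem:discard}
Let $A$ be a bounded random matrix and $B$ a random $b\times b$ unitary, with an arbitrary joint law. Then
\[ \upsilon(A\otimes B)^2\leq b\,\upsilon(A)^2. \]
\end{lemma}

\begin{proof}
Write $M=\sum_{i,j}M_{ij}\otimes\ketbra ji$. Since $\sum_{i,j}|B_{ij}|^2=b$, we have pointwise
\[ |\tr(M(A\otimes B))|^2=\Big|\sum_{i,j}B_{ij}\tr(M_{ij}A)\Big|^2\leq b\sum_{i,j}|\tr(M_{ij}A)|^2 . \]
Take expectations and use $\sum_{i,j}\|M_{ij}\|_2^2=\|M\|_2^2$.
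\end{proof}

We need some standard representation theory, for which we refer to \cite{FH}. For partitions $\alpha,\beta$ with at most $n$ rows in total, let $\pi_{\alpha,\beta}$ be the irreducible representation of $U(n)$ with highest weight $(\alpha_1,\alpha_2,\ldots,0,\ldots,-\beta_2,-\beta_1)$, and $D_{\alpha,\beta}$ its dimension. Its conjugate is $\pi_{\beta,\alpha}$. We omit $\beta$ when it is empty. The representation $\pi_\alpha$ occurs in $U^{\otimes|\alpha|}$. The weights of $R_j$ have sum $0$ and $\ell_1$ norm at most $2j$, so all its irreducible components are of the form $\pi_{\alpha,\beta}$ with $|\alpha|=|\beta|\leq j$.

Let $|\alpha|=j<n$, and denote by $\alpha^+$ and $\alpha^-$ partitions obtained from $\alpha$ by adding and by removing one box. Pieri's rule and its dual are the multiplicity-free decompositions
\begin{equation}\label{eq:Pieri}
\pi_\alpha\otimes\pi_{(1)}\simeq\bigoplus_{\alpha^+}\pi_{\alpha^+},\qquad \pi_\alpha\otimes\overline\pi_{(1)}\simeq\pi_{\alpha,(1)}\oplus\bigoplus_{\alpha^-}\pi_{\alpha^-}.
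\end{equation}
The dimensions satisfy
\begin{equation}\label{eq:dim}
D_{\alpha^+}\geq\frac{n-j}{j+1}D_\alpha,\qquad D_{\alpha,(1)}\geq(n-j)D_\alpha .
\end{equation}
For the first bound, use the formula $D_\alpha=(f_\alpha/j!)\prod_{(a,b)\in\alpha}(n+b-a)$, where $f_\alpha$ counts standard tableaux. We have $f_{\alpha^+}\geq f_\alpha$, and the new box has $b-a\geq-j$. For the second, Weyl's dimension formula gives
\[ \frac{D_{\alpha,(1)}}{D_\alpha}=\prod_{i=1}^{n-1}\frac{\alpha_i+n-i+1}{\alpha_i+n-i}\geq\prod_{i=j+1}^{n-1}\frac{n-i+1}{n-i}=n-j . \]

\begin{lemma}\label{lem:half}
For every partition $\alpha$ with $|\alpha|\leq k$,
\[ \upsilon\big(\pi_{\alpha,(1)}(U)\big)^2\leq\frac{1+\varepsilon(k+1)n^2}{(n-k)D_\alpha}. \]
\end{lemma}

\begin{proof}
For a representation $\pi$, write $J_\mu(\pi)=J(\pi(U))$, write $J_H(\pi)$ for its Haar counterpart, and set $\Delta(\pi)=J_\mu(\pi)-J_H(\pi)$. Passing to a subrepresentation compresses these three matrices by one and the same isometry.

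For $\pi=\pi_{(1)}^{\otimes t}$, the matrix $J_\mu(\pi)$ is the Choi matrix of $\Pi_\mu^{(t)}$. So if $t\leq k+1$, the hypothesis on $\mu$ gives $-\varepsilon J_H(\pi)\leq\Delta(\pi)\leq\varepsilon J_H(\pi)$. Taking $t=|\alpha|+1$, these inequalities pass to $\pi_\alpha\otimes\pi_{(1)}$. With \eqref{eq:Schur}, \eqref{eq:Pieri} and \eqref{eq:dim}, we obtain
\[ \big\|\Delta(\pi_\alpha\otimes\pi_{(1)})\big\|_\infty\leq\varepsilon\max_{\alpha^+}\frac1{D_{\alpha^+}}\leq\frac{\varepsilon(k+1)}{(n-k)D_\alpha}. \]
Next, $\ketbra{\overline U}{\overline U}$ is the transpose of $\ketbra UU$. Hence $\Delta(\pi_\alpha\otimes\overline\pi_{(1)})$ is the partial transpose of $\Delta(\pi_\alpha\otimes\pi_{(1)})$ on a factor of dimension $n^2$. This operation rearranges an $n^2\times n^2$ array of blocks, each of norm at most that of the original matrix, so it multiplies the norm by at most $n^2$. Compressing to $\pi_{\alpha,(1)}$, we get
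\[ \big\|\Delta(\pi_{\alpha,(1)})\big\|_\infty\leq\frac{\varepsilon(k+1)n^2}{(n-k)D_\alpha}. \]
It remains to add $\|J_H(\pi_{\alpha,(1)})\|_\infty\leq1/D_{\alpha,(1)}\leq1/((n-k)D_\alpha)$.
\end{proof}

\begin{lemma}\label{lem:mean}
We have $\lambda_k(\mu)\leq\varepsilon$.
\end{lemma}

\begin{proof}
This is standard, and trivial if $\varepsilon=0$. Otherwise $\Pi_\mu^{(k)}=(1-\varepsilon)\Pi^{(k)}+\varepsilon\Lambda$ for a unital channel $\Lambda$. Thus $\Pi_\mu^{(k)}-\Pi^{(k)}=\Pi_\mu^{(k)}(\mathrm{id}-\Pi^{(k)})=\varepsilon\Lambda(\mathrm{id}-\Pi^{(k)})$ has norm at most $\varepsilon$.
\end{proof}

We can now bound a quantity of order $2k$ using moments of order $k+1$ only.

\begin{theorem}\label{th:main}
Every non-trivial irreducible component $\pi$ of $R_k$ satisfies
\[ \upsilon(\pi(U))^2\leq\frac{4k}{n^2}+8k^2\varepsilon . \]
\end{theorem}

\begin{proof}
Write $\pi=\pi_{\alpha,\beta}$ with $|\alpha|=|\beta|=j$ and $1\leq j\leq k$. Conjugation preserves $\upsilon$ and exchanges $\alpha$ and $\beta$, so we may assume that $D_\beta\leq D_\alpha$. Fix any $\beta^-$. The highest weight of $\pi$ is the sum of those of $\pi_\alpha$ and $\overline\pi_\beta$, so $\pi$ occurs in $\pi_\alpha\otimes\overline\pi_\beta$. By \eqref{eq:Pieri}, it therefore occurs in
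\[ \pi_\alpha\otimes\overline\pi_{(1)}\otimes\overline\pi_{\beta^-}\simeq\big(\pi_{\alpha,(1)}\otimes\overline\pi_{\beta^-}\big)\oplus\bigoplus_{\alpha^-}\big(\pi_{\alpha^-}\otimes\overline\pi_{\beta^-}\big). \]
The terms indexed by $\alpha^-$ are subrepresentations of $R_{j-1}$, which does not contain $\pi$. So $\pi$ occurs in the first term, and Lemma \ref{lem:discard} gives
\[ \upsilon(\pi(U))^2\leq D_{\beta^-}\,\upsilon\big(\pi_{\alpha,(1)}(U)\big)^2 . \]
By \eqref{eq:dim}, $D_{\beta^-}\leq jD_\beta/(n-j+1)\leq kD_\alpha/(n-k)$. Together with Lemma \ref{lem:half} and $k\leq n/2$, this yields
\[ \upsilon(\pi(U))^2\leq\frac{k+\varepsilon k(k+1)n^2}{(n-k)^2}\leq\frac{4k}{n^2}+8k^2\varepsilon. \qedhere \]
\end{proof}

\subsection{Implication for random channels and shallow random circuits} \hfill\vspace{0.1cm}

\begin{corollary}\label{cor:main}
Let $1\leq k\leq n/2$, let $\mu$ be an $\varepsilon$-approximate $(k+1)$-design on $U(n)$, and let $\Phi$ be as in \eqref{eq:Phi}. Suppose that
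\[ \delta:=\left(2k\log n\,\Big(\frac1{\sqrt d}+\frac{4k}{n^2}+8k^2\varepsilon\Big)\right)^{1/2}\leq1 . \]
Then
\[ \E\big\|\Phi-\Pi^{(k)}\big\|_\infty\leq\frac{2e^{3\delta}}{\sqrt d}+\varepsilon\qquad\text{and}\qquad\P\left(\big\|\Phi-\Pi^{(k)}\big\|_\infty\leq\frac{2e^{3\delta}}{\sqrt d}+\varepsilon\right)\geq1-\frac1{n^{2k}}. \]
\end{corollary}

In particular, \eqref{eq:optimal} holds with probability tending to $1$ when $d\gg(k\log n)^2$, $k\ll n/\sqrt{\log n}$ and $\varepsilon\ll\min\{d^{-1/2},(k^3\log n)^{-1}\}$. Since a $2k$-design is a $(k+1)$-design, this contains the main theorems of \cite{Lancien}.

\begin{proof}
Decompose $R_k$ into irreducible components. The contraction $Y=R_k(U)-P^{(k)}$ is then block diagonal, and its blocks are either $0$ or covered by Theorem \ref{th:main}. Apply Theorem \ref{th:tool} with $D=n^{2k}$. We have $M_\Phi-P^{(k)}=X+\E Y$, and $\|\E Y\|_\infty\leq\varepsilon$ by Lemma \ref{lem:mean}.
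\end{proof}

\begin{corollary}\label{cor:circuits}
Fix $k\geq1$ and $a>2$. There are distributions $\mu$ of circuits of depth $O(\log N)$ on a line of $N$ qubits, without ancillas, such that for $N^2\ll d\leq N^a$ the channel \eqref{eq:Phi} satisfies \eqref{eq:optimal} with probability at least $1-4^{-kN}$.
\end{corollary}

\begin{proof}
For fixed $t$, Schuster, Haferkamp and Huang \cite[Corollary 1]{SHH} construct $\varepsilon$-approximate $t$-designs, in relative error, from such circuits of depth $O(\log(N/\varepsilon))$. Take $t=k+1$ and $\varepsilon=N^{-a}$ in Corollary \ref{cor:main}. Then $\delta\to0$ and $\varepsilon\sqrt d\to0$.
\end{proof}

\section{Optimal \texorpdfstring{$k$}{k}-copy tensor product expanders from Clifford invariant \texorpdfstring{$4$}{4}-designs}\label{sec:clifford}

In this section $n=2^N$ with $N\geq6$. We call $\mu$ \emph{Clifford invariant} if it is preserved by left multiplication by Clifford unitaries. If $U$ is drawn from any $4$-design and $C$ is an independent uniform Clifford unitary, then the law of $CU$ is a Clifford invariant $4$-design.

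\subsection{Main technical results} \hfill\vspace{0.1cm}

We use the following theorem of Gross, Nezami and Walter \cite[Theorem 4.3]{GNW}. It is stated for any prime local dimension, since we need it again in Section \ref{sec:lower}.

\begin{theorem}[Commutant of the Clifford group \cite{GNW}]\label{th:GNW}
Let $q$ be prime and $N\geq t-1$. Let $\Sigma_t$ be the set of $t$-dimensional subspaces $T\subset\F_q^t\times\F_q^t$ that contain the all-ones vector and whose elements $(a,b)$ satisfy $\sum_ia_i^2\equiv\sum_ib_i^2$ modulo $q$ (modulo $4$ if $q=2$). Set $r_T=q^{-t/2}\sum_{(a,b)\in T}\ketbra ab$. Then $|\Sigma_t|=\prod_{j=0}^{t-2}(q^j+1)$, and the $r_T^{\otimes N}$ form a basis of the operators that commute with $C^{\otimes t}$ for all Clifford unitaries $C$ on $(\C^q)^{\otimes N}$.
\end{theorem}

Here $q=2$, so that $|\Sigma_t|\leq2^{t(t-1)/2}$ and each $T\in\Sigma_t$ is a self-dual binary code. Let $x_T=\ket{r_T^{\otimes N}}$. These are unit vectors, and $\langle x_T,x_{T'}\rangle=n^{\dim(T\cap T')-t}\leq1/n$ for $T\neq T'$. Consequently,
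\begin{equation}\label{eq:Gram}
\text{the Gram matrix of at most $n/2$ distinct vectors $x_T$ is at least $I/2$.}
\end{equation}
Such near orthogonality is also central to \cite{Homeopathy}. Call $T$ \emph{exceptional} if $r_T$ is not a multiple of a permutation of the tensor factors.

Let $\sigma,\sigma'$ range over the $n^2$ Hermitian Pauli strings. The operator $\Gamma_0=n^{-2}\sum_\sigma\sigma^{\otimes4}$ is the average of a group of unitaries, hence an orthogonal projector, and its trace is $n^2$. So $x_0=\ket{\Gamma_0}/n$ is a unit vector. The next lemma says that it controls all exceptional vectors. It is a counterpart for unitaries of the bounds of Bittel and Leone \cite{BL} on generalized stabilizer purities of states.

\begin{lemma}\label{lem:four}
For every $k$, every exceptional $T\in\Sigma_k$ and every $W\in U(n)$,
\[ |\langle x_T,R_k(W)x_T\rangle|^2\leq\langle x_0,R_4(W)x_0\rangle . \]
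\end{lemma}

\begin{proof}
The code $T$ is spanned by its non-zero words of minimal support, which have even weight. Suppose that they all have weight $2$. By orthogonality they are disjoint, so there are $k$ of them. By the condition modulo $4$, each has one position in each half. Then $T$ is not exceptional. So there is a word of minimal support $A\subset\{1,\ldots,2k\}$ with $|A|\geq4$.

For $B\in\mathcal M_n(\C)$, let $B^{[A]}$ act on the $i$-th factor of $(\C^n)^{\otimes2k}$ as $B$ if $i\in A$ and $i\leq k$, as $\overline B$ if $i\in A$ and $i>k$, and as the identity if $i\notin A$. The vector $\ket{r_T}$ is a stabilizer state, stabilized by the Pauli operators whose bit-flip and phase-flip patterns both lie in $T=T^\perp$. By minimality of $A$, a tensor product of Pauli strings $\sigma_i$, $i\in A$, therefore has expectation $0$ in $x_T$ unless all the $\sigma_i$ are equal. Moreover, the stabilizers of $x_T$ supported in $A$ are exactly the operators $s_\sigma\sigma^{[A]}$, for suitable signs $s_\sigma$. Their average $\Gamma$ is an orthogonal projector that fixes $x_T$.

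Expand $W^*\sigma W=\sum_{\sigma'}c_{\sigma\sigma'}\sigma'$, where $c_{\sigma\sigma'}\in[-1,1]$. Then
\begin{align*}
|\langle x_T,R_k(W)x_T\rangle|^2\leq\|\Gamma R_k(W)x_T\|^2&=\frac1{n^2}\sum_\sigma s_\sigma\big\langle x_T,(W^*\sigma W)^{[A]}x_T\big\rangle\\
&=\frac1{n^2}\sum_{\sigma,\sigma'}s_\sigma s_{\sigma'}c_{\sigma\sigma'}^{|A|}\leq\frac1{n^2}\sum_{\sigma,\sigma'}c_{\sigma\sigma'}^4 .
\end{align*}
The last expression equals $n^{-6}\sum_{\sigma,\sigma'}\tr(\sigma W\sigma'W^*)^4=\langle x_0,R_4(W)x_0\rangle$.
\end{proof}

\begin{lemma}\label{lem:exceptional}
Let $U$ have an arbitrary law $\mu$, and set $\theta=\lambda_4(\mu)+7/n$. For every exceptional $T\in\Sigma_k$ and every vector $y$,
\[ \E|\langle x_T,R_k(U)y\rangle|^2\leq\theta\|y\|^2 . \]
\end{lemma}

\begin{proof}
The left-hand side is $\langle y,Hy\rangle$, where $H=\E\big(R_k(U)^*\ketbra{x_T}{x_T}R_k(U)\big)$. If $U'$ is an independent copy of $U$, Lemma \ref{lem:four} gives
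\[ \|H\|_2^2=\E|\langle x_T,R_k(UU'^*)x_T\rangle|^2\leq\big\|(P_\mu^{(4)})^*x_0\big\|^2\leq\big\|P^{(4)}x_0\big\|^2+\lambda_4(\mu)^2 . \]
The inner product of $x_0$ with each of the $24$ normalized permutation operators has modulus at most $\tr(\Gamma_0)/n^3=1/n$. By \eqref{eq:Gram}, $\|P^{(4)}x_0\|^2\leq48/n^2$. Hence $\|H\|_\infty\leq\|H\|_2\leq\theta$.
\end{proof}

\begin{theorem}\label{th:clifford}
Let $\mu$ be Clifford invariant, let $U$ have law $\mu$, and suppose that $\gamma:=2^{k^2}(\lambda_4(\mu)+7/n)\leq1$. Then
\[ \lambda_k(\mu)\leq\sqrt\gamma\qquad\text{and}\qquad\upsilon\big(R_k(U)-P^{(k)}\big)^2\leq2\gamma . \]
\end{theorem}

\begin{proof}
Set $h=|\Sigma_k|$ and $\theta=\lambda_4(\mu)+7/n$. We have $2h^2\theta\leq\gamma$, and $\gamma\leq1$ implies $h\leq n/2$ and $N\geq k^2\geq2k-1$. Write $I=P^{(k)}+P'+P''$, where $P^{(k)}+P'$ is the orthogonal projector onto the span of all the $x_T$. Let $C$ be an independent uniform Clifford unitary. Then $CU$ has law $\mu$, and
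\begin{equation}\label{eq:two}
R_k(CU)-P^{(k)}=P'R_k(U)+P''R_k(C)R_k(U).
\end{equation}
The second term has mean $0$ by Theorem \ref{th:GNW}.

Consider the first term. A unit vector $x$ in the range of $P'$ can be written as $\sum_Ta_Tx_T$, with $\sum_T|a_T|\leq\sqrt{2h}$ by \eqref{eq:Gram}. Since $x=(I-P^{(k)})x$, and $I-P^{(k)}$ commutes with $R_k(U)$ and kills the non-exceptional $x_T$,
\[ \langle x,R_k(U)y\rangle=\sum_{T\text{ exceptional}}\overline a_T\big\langle x_T,R_k(U)(I-P^{(k)})y\big\rangle . \]
By Lemma \ref{lem:exceptional}, this random variable has $L_2$ norm at most $\sqrt{2h\theta}\,\|y\|$. This proves $\lambda_k(\mu)\leq\sqrt\gamma$. If $(e_i)$ is an orthonormal basis of the range of $P'$, then $\tr(MP'R_k(U))=\sum_i\langle e_i,R_k(U)Me_i\rangle$ and $\sum_i\|Me_i\|\leq\sqrt h\,\|M\|_2$. So we also get $\upsilon(P'R_k(U))^2\leq2h^2\theta\leq\gamma$.

For the second term, recall that the Clifford group modulo phases is an extension of $\mathrm{Sp}(2N,2)$ by the normal Pauli subgroup $\F_2^{2N}$. Each of its non-trivial irreducible representations $\tau$ has dimension at least $n$. Indeed, if the Pauli subgroup acts non-trivially, then all its $n^2-1$ non-trivial characters occur, since they form one orbit. Otherwise $\tau$ is a non-trivial representation of $\mathrm{Sp}(2N,2)$, and $\dim\tau\geq2^{N-2}(2^{N-1}-1)\geq n$ by the Landazuri--Seitz bound \cite{LS}. The multiplicities in $R_k$ satisfy
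\[ \sum_\tau m_\tau^2=\E|\tr C|^{4k}=|\Sigma_{2k}|\leq2^{2k^2}. \]
So \eqref{eq:Schur} gives $\upsilon(P''R_k(C))^2\leq2^{k^2}/n\leq\gamma/7$, and multiplying by the independent unitary $R_k(U)$ preserves this bound. We conclude from \eqref{eq:two} and $(1+1/\sqrt7)^2\leq2$.
\end{proof}

\subsection{Implication for random channels} \hfill\vspace{0.1cm}

\begin{corollary}\label{cor:clifford}
Let $n=2^N$ with $N\geq6$, let $\mu$ be a Clifford invariant measure on $U(n)$, and let $\Phi$ be as in \eqref{eq:Phi}. Set $\gamma=2^{k^2}(\lambda_4(\mu)+7/n)$, and suppose that $\delta:=\big(2k\log n\,(d^{-1/2}+2\gamma)\big)^{1/2}\leq1$. Then
\[ \big\|\Phi-\Pi^{(k)}\big\|_\infty\leq\frac{2e^{3\delta}}{\sqrt d}+\sqrt\gamma \]
in expectation, and also with probability at least $1-n^{-2k}$.
\end{corollary}

For a $4$-design we have $\gamma=7\cdot2^{k^2-N}$, so \eqref{eq:optimal} holds with probability tending to $1$ whenever $(kN)^2\ll d\ll2^{N-k^2}$. For $k\geq4$, the order $4$ cannot be lowered. Indeed, by Theorem \ref{th:GNW}, the Clifford group is itself a $3$-design, and it fixes a non-zero vector orthogonal to the range of $P^{(k)}$.

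\begin{proof}
The assumption $\delta\leq1$ implies $\gamma\leq1$. Apply Theorem \ref{th:tool} to $Y=R_k(U)-P^{(k)}$, seen as a single block. Theorem \ref{th:clifford} bounds both $\upsilon(Y)$ and $\|\E Y\|_\infty$.
\end{proof}

\section{Non-optimal expanders from designs of lower order}\label{sec:lower}

We now examine how far the order $k+1$ in Corollary \ref{cor:main} could be lowered. In this section $k$ is fixed and all designs are exact.

\subsection{Main technical results} \hfill\vspace{0.1cm}

The aim is to build $k$-designs that put a constant mass on a group with too many fixed vectors. Cancelling unwanted eigenvalues one by one through convolution is an idea from \cite{BNOZ}. Related constructions of state $3$-designs from qudit Clifford orbits appear in \cite{ZMY}. We identify operators with their vectors.

\begin{lemma}\label{lem:complete}
Let $\mathcal R$ be a finite set of pairwise non-proportional operators on $(\C^q)^{\otimes k}$, of Hilbert--Schmidt norm $1$, made of the normalized permutations of the factors and of a non-empty set $\mathcal R'$. Suppose that, for all large $m$, $G_m\subset U(q^m)$ is a closed subgroup such that the vectors fixed by $R_k(G_m)$ form the span of the $r^{\otimes m}$, $r\in\mathcal R$. Suppose also that, for some $m_0$ and $V\in U(q^{m_0})$,
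\[ \langle r^{\otimes m_0},R_k(V)r^{\otimes m_0}\rangle<0\qquad\text{for all }r\in\mathcal R'. \]
Then there is $c>0$ such that, for all large $m$, some $k$-design on $U(q^m)$ gives mass at least $c$ to $G_m$.
\end{lemma}

\begin{proof}
Set $W=V\otimes I\in U(q^m)$. Let $\mu_0$ be the Haar measure on $G_m$, and $\mu_1$ the law of $CW^{\pm1}C'$, where $C,C'\sim\mu_0$ and the uniform sign are independent. Let $P'$ be the projector onto the orthogonal complement $\mathcal F$ of the range of $P^{(k)}$ in the fixed space of $R_k(G_m)$. Then
\[ P^{(k)}_{\mu_0}=P^{(k)}+P',\qquad P^{(k)}_{\mu_1}=P^{(k)}+A,\qquad A=\tfrac12P'\big(R_k(W)+R_k(W)^*\big)P'. \]
For $r\neq r'$ in $\mathcal R$, both $\langle r^{\otimes m},r'^{\otimes m}\rangle$ and $\langle r^{\otimes m},R_k(W)r'^{\otimes m}\rangle$ have modulus at most $|\langle r,r'\rangle|^{m-m_0}$, which tends to $0$. So the vectors $P'r^{\otimes m}=r^{\otimes m}+o(1)$, $r\in\mathcal R'$, form an asymptotically orthonormal basis of $\mathcal F$. In this basis, $A$ converges to a diagonal matrix with negative entries.

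Thus there is $a>0$ such that, for large $m$, the self-adjoint contraction $A$ has eigenvalues $-a_1,\ldots,-a_h$ on $\mathcal F$, with $h=|\mathcal R'|$ and $a\leq a_i\leq1$. Let $\mu$ be the convolution of the $h$ probability measures $(\mu_1+a_i\mu_0)/(1+a_i)$. Then
\[ P^{(k)}_\mu=P^{(k)}+\prod_{i=1}^h\frac{A+a_iP'}{1+a_i}=P^{(k)}\qquad\text{and}\qquad\mu(G_m)\geq(a/2)^h. \qedhere \]
\end{proof}

\begin{lemma}\label{lem:k2}
The hypotheses of Lemma \ref{lem:complete} can be met with $k=2$ and $q=3$.
\end{lemma}

\begin{proof}
Let $W_v$, for $v=(a_j,b_j)_{j\leq m}\in(\F_3^2)^m$, be the Weyl (generalized Pauli) operators, and set $Q(v)=\sum_j(a_j^2+b_j^2)\in\F_3$. Each Clifford unitary $C$ satisfies $CW_vC^*\propto W_{gv}$ for a symplectic map $g$, and all symplectic maps arise in this way. Let $G_m$ consist of those $C$ for which $g$ preserves $Q$.

The operators commuting with all $W_u\otimes W_u$ are the sums $\sum_v\phi(v)W_v\otimes W_v^*$. Such a sum is fixed by $R_2(C)$ exactly when $\phi\circ g=\phi$. Identify $(a,b)$ with $a+ib\in\F_9$. Unitary maps of $\F_9^m$ preserve both $Q$ and the symplectic form, which is the imaginary part of the Hermitian form. By Witt's theorem, they act transitively on the non-zero vectors with a given value of $Q$. So, with $\omega=e^{2i\pi/3}$, the invariant functions $\phi$ are spanned by the indicator of $0$ and by $\omega^{jQ}$, $j=0,1,2$. These are product functions, and we can take
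\[ \mathcal R=\{I/3,r_0,r_1,r_2\},\qquad r_j=\frac19\sum_{v\in\F_3^2}\omega^{jQ(v)}W_v\otimes W_v^* . \]
Here $r_0$ is the normalized flip, so $\mathcal R'=\{r_1,r_2\}$.

The map $g(a,b)=(a+b,a-b)$ has determinant $1$ over $\F_3$, and $Q\circ g=-Q$. A one-qutrit Clifford unitary $V$ that implements it satisfies, for $j=1,2$,
\[ \langle r_j,R_2(V)r_j\rangle=\frac19\sum_{v\in\F_3^2}\omega^{2jQ(v)}=\frac{1+4\omega+4\omega^2}9=-\frac13. \qedhere \]
\end{proof}

\begin{lemma}\label{lem:k3}
The hypotheses of Lemma \ref{lem:complete} can be met with $k=3$ and $q=5$.
\end{lemma}

\begin{proof}
Let $G_m$ be the Clifford group. Let $\Theta$ reflect a triple through its mean, $(\Theta a)_i=\frac23(a_1+a_2+a_3)-a_i$. This map on $\F_5^3$ is orthogonal, fixes the all-ones vector and is not a permutation. Since $|\Sigma_3|=12$, Theorem \ref{th:GNW} lets us take for $\mathcal R'$ the six products of a permutation with $r=5^{-3/2}\sum_a\ketbra{\Theta a}a$. Permutations commute with $V^{\otimes3}$, so it is enough to check the sign condition for $r$.

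Take $m_0$ even, put $M=5^{m_0}$ and identify $\F_5^{m_0}$ with the field $\F_M$, which contains all six sixth roots of unity. Let $f$ exchange $0$ and $1$, and send any other $z$ to $1/z$. Choose signs $\phi(z)$ with $\phi(-z)=-\phi(z)$ for $z\neq0$, and define $V\ket z=\phi(z)\ket{f(z)}$. The graph $S\subset\F_M^2$ of $f$ is the hyperbola $H=\{(z,1/z):z\neq0\}$, with $(1,1)$ replaced by $e=(0,1)$ and $e'=(1,0)$. Expanding the trace,
\[ M^3\langle r^{\otimes m_0},R_3(V)r^{\otimes m_0}\rangle=\sum_{a\in\F_M^3:\ \Theta f(a)=f(\Theta a)}\ \prod_{i=1}^3\phi(a_i)\phi((\Theta a)_i), \]
where $f$ acts coordinatewise. Write $(a_i,f(a_i))=c+u_i$ with $u_1+u_2+u_3=0$. The condition on $a$ says that the six points $c\pm u_i$ all lie in $S$. We sort these configurations into three types.

\emph{All $u_i$ vanish.} This gives $M$ terms equal to $1$.

\emph{The centre is $c=0$.} Then $u_i=(z_i,1/z_i)$ with $z_i\notin\{0,1,-1\}$ and $\sum_iz_i=\sum_i1/z_i=0$. These two equations say that the $z_i$ are the three cube roots of $z_1^3$, and the exclusions amount to $z_1^6\notin\{0,1\}$. This gives $2(M-7)$ terms equal to $-1$.

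\emph{The centre and some $u_i$ are non-zero.} We show that there are $O(1)$ such terms as $M\to\infty$. Call a subset $\{c+u,c-u\}$ of $S$ a chord, allowing $u=0$. Given $c=(x,y)\neq0$, at most one chord lies in $H$, because $z+z'=2x=2yzz'$ determines $\{z,z'\}$. Any other chord contains $e$ or $e'$, and each of these two points lies in at most one chord.

Suppose that the three chords $\{c\pm u_i\}$ are distinct. Then one contains $e$, another contains $e'$, and the third lies in $H$. The third is $\{c\pm u\}$ with $u=e-e'$ or $u=e+e'-2c$. In the first case, $c\pm u\in H$ gives $x=y$ and $xy=2$. In the second it gives $x+y=xy=0$, which is excluded. So there are at most two centres, each with boundedly many configurations.

Otherwise $(u_1,u_2,u_3)$ is, up to order, $(u,-u,0)$ or $(u,u,-2u)$ with $u\neq0$. The line $c+\F_5u$ then contains two distinct chords, hence at least three points of $S$, one of which is $e$ or $e'$. We claim that this line lies in $\F_5^2$. This is clear if it contains both $e$ and $e'$. If not, by symmetry we may assume that it contains $e$ and two points $e+t(w,w')$ of $H$, for two distinct $t\in\F_5^*$. The two equations $tw+t^2ww'=1$ form an invertible linear system over $\F_5$ in $(w,ww')$. As $w\neq0$, we get $w,w'\in\F_5$, which proves the claim. So this case also gives boundedly many configurations.

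The whole sum is therefore $-M+O(1)$, which is negative for $m_0$ large enough.
\end{proof}

\subsection{Implication for the order of the design} \hfill\vspace{0.1cm}

\begin{theorem}\label{th:k}
Let $k\in\{1,2,3\}$. There are $k$-designs on $U(n)$, for infinitely many $n$, such that for every $L>0$ and every $d=d_n\to\infty$, the channel \eqref{eq:Phi} satisfies
\[ \liminf_{n\to\infty}\P\left(\big\|\Phi-\Pi^{(k)}\big\|_\infty>\frac L{\sqrt d}\right)>0 . \]
\end{theorem}

\begin{proof}
Suppose that there is a unit vector $x$, orthogonal to the range of $P^{(k)}$, such that $\xi(U)=\mathrm{Re}\langle x,R_k(U)x\rangle$ has second moment at least a constant $c>0$. We have $|\xi|\leq1$, and $\E\xi=0$ by the design property. Since
\[ \sqrt d\,\big\|\Phi-\Pi^{(k)}\big\|_\infty\geq\frac1{\sqrt d}\sum_{s=1}^d\xi(U_s), \]
the conclusion then follows from the Berry--Esseen theorem.

For $k=1$, take the uniform measure on the Weyl operators, and for $x$ the normalized shift operator. Then $\xi$ is the real part of a uniform $n$-th root of unity, and $c=1/2$ works. (This example rests on the familiar diagonal form of Pauli channels, see \cite{AS}.) For $k=2,3$, take the designs given by Lemmas \ref{lem:complete}, \ref{lem:k2} and \ref{lem:k3}, and take $x$ in the space $\mathcal F$ from the proof of Lemma \ref{lem:complete}. Then $\xi=1$ on $G_m$, which has mass at least $c$.
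\end{proof}

\begin{theorem}\label{th:k-1}
Fix $k\geq2$. There are $(k-1)$-designs on $U(n)$, for all large $n$, such that $\sqrt d\,\|\Phi-\Pi^{(k)}\|_\infty\to\infty$ in probability whenever $d\gg n^{2k-2}$.
\end{theorem}

Note that the failure already occurs within the range $d\ll n^{2k}$ considered in \cite{Lancien}.

\begin{proof}
Let $K=U(1)\times U(n-1)$ and let $O_\vartheta$ be the rotation of angle $\vartheta$ in the first two coordinates. Consider $U=K_1O_\vartheta K_2$, where $K_1,K_2$ are Haar distributed on $K$, and $K_1,K_2,\vartheta$ are independent. Put $y=n\cos^2\vartheta=n|U_{11}|^2$. The conditional mean of $R_{k-1}(U)$ given $\vartheta$ is a polynomial of degree at most $2k-2$ in $(\cos\vartheta,\sin\vartheta)$. It is unchanged if either variable changes sign, so it is a polynomial of degree at most $k-1$ in $y$. The Haar measure is of this form, with $\E y^j=m_j:=n^j/\binom{n+j-1}j$. Hence any law of $y$ on $[0,n]$ with moments $m_1,\ldots,m_{k-1}$ gives a $(k-1)$-design.

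As $n\to\infty$, $(m_j)_{1\leq j<k}$ tends to $z=(j!)_{1\leq j<k}$, the moment vector of the exponential law. This point is interior to the convex hull of the curve $\{(y^j)_{1\leq j<k}:y\geq0\}$. Otherwise, a non-zero polynomial that is non-negative on $[0,\infty)$ would have mean at most $0$ under that law. So, for some $\theta>0$, the ball of radius $2\theta$ around $z$ lies in the convex hull of finitely many points of the curve.

Put mass $a=\theta/n^{k-1}$ at $y=n$. The remaining mass must then have normalized moments $(m_j-an^j)/(1-a)$, and this vector tends to $z-(0,\ldots,0,\theta)$. For large $n$ it can be realized on the finitely many points above, so we get a $(k-1)$-design with $\P(|U_{11}|=1)\geq a$. The first diagonal entry of $M_\Phi-P^{(k)}$ gives
\[ \big\|\Phi-\Pi^{(k)}\big\|_\infty\geq\frac1d\sum_{s=1}^d|(U_s)_{11}|^{2k}-\frac{k!}{n^k}. \]
Since $ad\to\infty$, the right-hand side is at least $a/2$ with probability tending to $1$. Finally, $a\sqrt d\to\infty$.
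\end{proof}

\section{Summary and perspectives}

The covariance of a $k$-copy channel involves moments of order $2k$, but far fewer are needed to make it small. For $d\gg(k\log n)^2$, order $k+1$ gives optimal expansion as long as $k\ll n/\sqrt{\log n}$. For Clifford invariant designs on $N$ qubits, order $4$ gives it as long as $d\ll2^{N-k^2}$.

The main question left open is whether every $k$-design gives an optimal $k$-copy expander when $k\geq4$. The argument of Section \ref{sec:main} stops there, because cutting the $2k$ factors into equal halves gains nothing. Sections \ref{sec:clifford} and \ref{sec:lower} suggest a stronger possibility: for fixed $k$, and $d$ a large power of $\log n$, the smallest sufficient order might be $\min(k+1,4)$, with no invariance assumption. We have proved this only for $k\leq3$. We also do not claim that our ranges for $d$ and $k$ are the largest possible.

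\end{document}
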